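\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}

\title{Observer-Based Stabilization of Undamped Flexible Structures and the Frequency Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control system whose generator is skew-adjoint with compact resolvent is studied in closed loop with the standard compensator, which applies the collocated damping law to the state of a dissipative Luenberger observer. We prove that strong stability of the damped plant and of the observation error implies strong stability of the loop, for all bounded input and output operators, if and only if the infimum $g$ of the distances between distinct eigenfrequencies is positive. For unit gains and operators of norm at most one, the worst overshoot has the exact order $1+1/g$. If $g=0$ and a sublinear function of time is prescribed, then for generic compact input and output operators the energy of some solutions exceeds this function along a sequence of times. Necessary and sufficient stability conditions are derived for a uniform simply supported beam with an attached mass and point strain gauges. For a square membrane controlled and observed on two disjoint boundary strips of equal width, the loop with unit gains has unbounded solutions.
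\end{abstract}

\section{Introduction}

Robot arms, antennas and other lightly damped structures carry a few actuators and sensors, usually at different places. The common way to control them is to design a state feedback and an observer independently and then to connect the two. This separation principle is justified when both parts are exponentially stable. However, an undamped distributed structure with finitely many bounded actuators and sensors admits only strong stability. In this paper, we determine when the standard design remains valid in that situation.

Our starting point is the model of Kalosha and Zuyev~\cite{KZ}, a simply supported beam of length $l$ with a spring-mass system (shaker) at $l_0\in(0,l)$. Its deflection $w(x,t)$ satisfies
\begin{equation}\label{Beam}
\begin{aligned}
&\rho\ddot w+EIw''''=\sum_{j=1}^k\psi_j''(x)u_j,\qquad x\in(0,l)\setminus\{l_0\},\\
&w=w''=0\quad\text{at }x=0\text{ and }x=l,\\
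&(m\ddot w+\varkappa w)|_{x=l_0}=EI\left(w'''|_{x=l_0-0}-w'''|_{x=l_0+0}\right)+u_0,
\end{aligned}
\end{equation}
and $w,w',w''$ are continuous at $l_0$. Here $\rho,EI,m,\varkappa$ are positive constants, $u_0$ is the force of the shaker, and the real functions $\psi_j\in H^2(0,l)$, supported away from $0,l_0,l$, describe piezo actuators. As in~\cite{ZK23}, one measures the displacement of the mass and the strain at points $l_1,\dots,l_p\in(0,l)$:
\begin{equation}\label{Out}
y_0=w(l_0,t),\qquad y_j=w''(l_j,t),\quad j=\overline{1,p}.
\end{equation}
A stabilizing state feedback for~\eqref{Beam} is studied in~\cite{KZ}, where observer-based stabilization is left as an open problem.

Like other undamped structures, this model has the form
\begin{equation}\label{Plant}
\dot\xi=A\xi+Bu,\qquad y=C\xi,
\end{equation}
where $A$ is skew-adjoint with compact resolvent. The feedback of~\cite{KZ} and the observer of~\cite{ZK23} together form the compensator
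\begin{equation}\label{Comp}
\dot{\hat\xi}=A\hat\xi+Bu+C^*\Gamma_2(y-C\hat\xi),\qquad u=-\Gamma_1B^*\hat\xi.
\end{equation}
By \emph{gains} we always mean bounded, positive, boundedly invertible operators $\Gamma_1,\Gamma_2$. Let $i\Lambda$ be the spectrum of $A$, and define the \emph{frequency gap}
$$g=\inf\{|\omega-\omega'|:\ \omega,\omega'\in\Lambda,\ \omega\ne\omega'\}.$$
Multiple eigenvalues are allowed and do not affect $g$.
{\em Our main result, Theorem~\ref{th_main}, states that the separation principle for strong stability of \eqref{Plant}, \eqref{Comp} holds for all bounded $B$ and $C$ if and only if $g>0$.}

Section~\ref{sec_Rel} reviews earlier results. Section~\ref{sec_Aux} contains the operator setting, resolvent estimates and spectral properties of the beam. Upper bounds for the trajectories are proved in Section~\ref{sec_Bound}, and growing solutions are constructed in Section~\ref{sec_Unb}. The stability theorems follow in Section~\ref{sec_Stab}.

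For skew-adjoint $A$ with compact resolvent and the compensator~\eqref{Comp}, our contributions are:
\begin{itemize}
\item two-sided bounds of order $1+1/g$ for the worst overshoot over $\|B\|,\|C\|\le1$ with unit gains, with constants independent of all dimensions and multiplicities (Theorem~\ref{th_sharp});
\item for $g=0$, generic growth of the energy at any prescribed rate $o(t)$ along a sequence of times, for every choice of the gains (Theorem~\ref{th_gen});
\item failure of the separation principle for the wave equation on a square with suitable control and observation strips (Theorem~\ref{th_mem});
\item necessary and sufficient conditions for \eqref{Comp} to stabilize the beam \eqref{Beam}, \eqref{Out}, whose output operator may be unbounded (Theorem~\ref{th_beam}).
\end{itemize}

\section{Related Work}\label{sec_Rel}

The separation principle for exponentially stabilizable and detectable systems is presented in~\cite[Section~5.3]{CZ}. Strong stabilization of contraction semigroups by $u=-B^*\xi$ is also classical~\cite{B}. The theory of strongly stabilizable systems is developed in~\cite{O}, and static output feedback for passive systems is treated in~\cite{CW}.

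The eigenvalues of the beam~\eqref{Beam} are investigated in~\cite{KZB}. Convergence of the observer in~\eqref{Comp} is proved in~\cite{ZK23} for bounded output operators. A polynomial rate is obtained in~\cite{ZK24} for a scalar output, by means of a gap condition and a Riesz basis. These two papers concern the observation error and do not close the loop.

It is well known that a cascade of two strongly stable systems with an arbitrary coupling may be unbounded. Paunonen~\cite{P} gives sufficient conditions for the stability of a cascade of polynomially stable systems. They require smoothness of the coupling, to a degree that depends on the two decay rates. In our problem the coupling coincides with the damping operator, and no decay rates are assumed.

The closest work known to us is that of Fkirine and Paunonen~\cite{FP} on observer-based stabilization of boundary control systems. They obtain strong and polynomial stability of the loop when one of its two parts is exponentially stable. In particular, they apply~\eqref{Comp} to the wave equation on a rectangle when either the control region or the observation region satisfies the geometric control condition. Theorem~\ref{th_mem} shows that stability can be lost when neither does.

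Stahn~\cite{S} finds the exact decay rate for the wave equation damped on a strip. The weakly damped modes used in Theorem~\ref{th_mem} are of the type computed by Nonnenmacher in the appendix to~\cite{AL}.

In finite dimensions, observer-based controllers are known to have no guaranteed gain margin~\cite{D} and to allow transient growth of the energy~\cite{HY}. Theorem~\ref{th_sharp} gives the order of the latter effect for undamped plants.

Two known techniques are used below. Boundedness of a semigroup follows from mean-square bounds for it and its adjoint, as in~\cite{vC,G,SF}. Remark~\ref{rem_Lyap} adapts the idea of McIntosh and Yagi~\cite{MY} of using triangular operator matrices with lacunary spectrum.

\section{Auxiliary Results}\label{sec_Aux}

Throughout the paper, $X,U,Y$ are nonzero complex Hilbert spaces, and $A$ is a skew-adjoint operator in $X$ with compact resolvent. For $\omega\in\Lambda$, let $\Pi_\omega$ be the orthogonal projection onto $\ker(i\omega-A)$. Let $X_+=D(|A|^{1/2})$, and let $X_-$ be its dual with respect to $X$. We always write $s=\sigma+i\tau$ with $\sigma>0$. The resolvent $R=R(s)=(s-A)^{-1}$ extends to an isomorphism of $X_-$ onto $X_+$.

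We assume that $B\in L(U,X)$ and $C\in L(X_+,Y)$, and we call $C$ bounded if $C\in L(X,Y)$. Put
$$F_1=\Gamma_1^{1/2}B^*,\qquad F_2=\Gamma_2^{1/2}C,\qquad P_j=F_j^*F_j,\qquad G_{jk}(s)=F_jR(s)F_k^*.$$
Let $A_j$ be the restriction of $A-P_j$ to $\{\xi\in X_+:(A-P_j)\xi\in X\}$. For a vector function $f$ on the right half-plane, set
$$[f]_\sigma^2=\frac\sigma\pi\int_{\mathbb R}\|f(\sigma+i\tau)\|^2d\tau.$$
If $f$ is the Laplace transform of $f_0$, Plancherel's theorem gives
\begin{equation}\label{Planch}
[f]_\sigma^2=2\sigma\int_0^\infty e^{-2\sigma t}\|f_0(t)\|^2dt.
\end{equation}
The first lemma collects standard facts.

\begin{lemma}\label{le_1}
The operator $A_j$ generates a contraction semigroup $T_j$, which is strongly stable if and only if $F_j$ is injective on every eigenspace of $A$. The operator $R_j=(s-A+P_j)^{-1}\in L(X_-,X_+)$ exists and satisfies
\begin{gather}
R-R_j=R_jP_jR=RP_jR_j,\label{Id}\\
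\sigma\|R_jF_j^*v\|^2=\re\langle v-h,h\rangle\le\tfrac14\|v\|^2,\qquad h=(I+G_{jj})^{-1}v,\label{Inp}\\
[R\xi]_\sigma\le\|\xi\|,\qquad [R_j\xi]_\sigma\le\|\xi\|,\qquad [F_jR_j\xi]_\sigma\le\sqrt\sigma\,\|\xi\|.\label{L2}
\end{gather}
\end{lemma}

\begin{proof}
Since $\re\langle G_{jj}h,h\rangle=\sigma\|RF_j^*h\|^2\ge0$, the operator $I+G_{jj}$ is invertible. Hence $R_j=R-RF_j^*(I+G_{jj})^{-1}F_jR$ exists, and \eqref{Id} is the resolvent identity. The relations $R_jF_j^*v=RF_j^*h$ and $G_{jj}h=v-h$ give~\eqref{Inp}.

We have $\re\langle A_j\xi,\xi\rangle=-\|F_j\xi\|^2$, and $s-A_j$ is onto. Thus $A_j$ is $m$-dissipative, and $\int_0^\infty\|F_jT_j(t)\xi\|^2dt\le\frac12\|\xi\|^2$ for $\xi\in D(A_j)$. Now \eqref{L2} follows from~\eqref{Planch}, density and Fatou's lemma.

The resolvent of $A_j$ is compact because $X_+$ is compactly embedded in $X$. By the dissipation identity, the eigenvectors of $A_j$ with imaginary eigenvalues are exactly the eigenvectors of $A$ lying in $\ker F_j$. It remains to recall that a bounded semigroup is strongly stable if its generator has no imaginary spectrum~\cite{AB}.
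\end{proof}

In terms of $\xi$ and the error $\eta=\xi-\hat\xi$, the closed loop \eqref{Plant}, \eqref{Comp} reads
\begin{equation}\label{Loop}
\frac d{dt}\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\mathcal A\begin{pmatrix}\xi\\ \eta\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}A_1&P_1\\0&A_2\end{pmatrix}.
\end{equation}
As $P_1$ is bounded, $\mathcal A$ generates the semigroup
$$\mathcal T(t)=\begin{pmatrix}T_1(t)&S(t)\\0&T_2(t)\end{pmatrix},\qquad S(t)=\int_0^tT_1(t-r)P_1T_2(r)\,dr.$$
By~\eqref{Id}, the Laplace transform of $S$ is
\begin{equation}\label{Shat}
\widehat S=R_1P_1R_2=R-R_1-W,\qquad W=R_1P_1RP_2R_2=(R_1F_1^*)\,G_{12}\,(F_2R_2).
\end{equation}

The factor $G_{12}$ has poles on the imaginary axis. We will separate the nearest pole from the others. For $\tau\in\mathbb R$, fix a point $\omega(\tau)\in\Lambda$ nearest to $\tau$, and put
$$\Pi=\Pi_{\omega(\tau)},\qquad R^\circ(s)=R(s)(I-\Pi),\qquad H=\sup_{\re s>0}\ \max_{j,k\in\{1,2\}}\|F_jR^\circ(s)F_k^*\|.$$
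For $\omega\in\Lambda$ we have
\begin{equation}\label{Near}
|s-i\omega|\ge|\tau-\omega|\ge\tfrac12|\omega-\omega(\tau)|.
\end{equation}
Consequently, for bounded operators,
\begin{equation}\label{Hg}
H\le2\beta^2/g\qquad\text{if }g>0\text{ and }\|F_1\|,\|F_2\|\le\beta.
\end{equation}
The next lemma is the key estimate. It is uniform with respect to how weakly the nearest eigenspace is damped.

\begin{lemma}\label{le_key}
If $H<\infty$, then $\|R_j(s)P_j\Pi\|_{L(X)}\le5+3H$ for $\re s>0$ and $j=1,2$.
\end{lemma}

\begin{proof}
Write $F=F_j$ and $z=s-i\omega(\tau)$. Let $\phi=\Pi\phi$ be a unit vector, and put
$$\zeta=\phi-R_jP_j\phi,\qquad v=F\zeta,\qquad \zeta_0=\Pi\zeta,\qquad \zeta_1=\zeta-\zeta_0.$$
Since $(s-A+P_j)\phi=z\phi+P_j\phi$, we have
\begin{equation}\label{Zeta}
(s-A)\zeta+F^*v=z\phi.
\end{equation}
Pairing \eqref{Zeta} with $\zeta$ and taking real parts, we get $\|v\|^2\le|z|\,\|\zeta_0\|$. Applying $R^\circ$ to~\eqref{Zeta}, we get $\zeta_1=-R^\circ F^*v$, so that
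$$\|F\zeta_0\|=\|v+FR^\circ F^*v\|\le(1+H)\|v\|.$$
Pairing \eqref{Zeta} with $\zeta_0$ gives $z\|\zeta_0\|^2+\langle v,F\zeta_0\rangle=z\langle\phi,\zeta_0\rangle$. Hence
$$|z|\,\|\zeta_0\|^2\le|z|\,\|\zeta_0\|+(1+H)\|v\|^2\le(2+H)|z|\,\|\zeta_0\|.$$
Thus $\|\zeta_0\|\le2+H$ and $\|v\|^2\le(2+H)|z|$.

Let $s'=s+|z|$. Every $\omega\in\Lambda$ satisfies $|s-i\omega|\ge|z|$, and therefore $|s'-i\omega|\le2|s-i\omega|$. By the spectral expansion,
$$\|\zeta_1\|^2\le4\|R^\circ(s')F^*v\|^2=\frac{4\re\langle FR^\circ(s')F^*v,v\rangle}{\sigma+|z|}\le4H(2+H)\le4(1+H)^2.$$
It follows that $\|R_jP_j\phi\|\le1+\|\zeta_0\|+\|\zeta_1\|\le5+3H$.
\end{proof}

Lemmas~\ref{le_1} and~\ref{le_key} use only that both $F_j$ are bounded on $X_+$. Replacing $(A,s)$ by $(-A,\bar s)$ replaces $R$, $R^\circ$ and $R_j$ by their adjoints and preserves $H$. So both lemmas also hold for the adjoints.

We next describe the effect of two close frequencies. The symbol $v_1v_2^*$ denotes the operator $\langle\cdot,v_2\rangle v_1$.

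\begin{lemma}\label{le_two}
Let $\omega\pm\delta\in\Lambda$ and $0<2\delta\le\beta^2$, where $\beta>0$. Let $v_1\in U$ and $v_2\in Y$ be unit vectors. There are rank-one operators $F_j=F_j(\Pi_{\omega+\delta}+\Pi_{\omega-\delta})$ of norm $\beta$ and a point $s=\sigma+i\omega$ with $0<\sigma\le\delta$ such that
$$G_{jj}(s)=v_jv_j^*,\qquad G_{12}(s)=i\gamma\,v_1v_2^*,\qquad \gamma\ge\max\left\{\frac{\beta^2}{2\delta},\frac\beta{\sqrt{2\sigma}}\right\}.$$
\end{lemma}

\begin{proof}
Take unit eigenvectors $\phi_\pm$ for $i(\omega\pm\delta)$. Put $f_1=(\phi_++\phi_-)/\sqrt2$, $f_2=(\phi_+-\phi_-)/\sqrt2$ and $F_j=\beta v_jf_j^*$. Then
$$\langle Rf_j,f_j\rangle=\frac\sigma{\sigma^2+\delta^2},\qquad\langle Rf_2,f_1\rangle=\frac{i\delta}{\sigma^2+\delta^2}.$$
Choose the root $\sigma\in(0,\delta]$ of $\sigma^2+\delta^2=\beta^2\sigma$. Then $\gamma=\delta/\sigma$, and both lower bounds follow from $\beta^2\sigma\le2\delta^2$.
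\end{proof}

For the beam \eqref{Beam}, \eqref{Out}, we take $X=(H^2\cap H_0^1)(0,l)\times L^2(0,l)\times\mathbb C$ with
$$\|(w,v,q)\|^2=\int_0^l\left(EI|w''|^2+\rho|v|^2\right)dx+\varkappa|w(l_0)|^2+m|q|^2.$$
Writing $Jf=f(l_0+0)-f(l_0-0)$, we set
$$A(w,v,q)=\left(v,\ -\frac{EI}\rho w'''',\ -\frac{EI\,Jw'''+\varkappa w(l_0)}m\right).$$
The domain consists of the triples such that $w\in H^3(0,l)$, $w$ is of class $H^4$ on each side of $l_0$, $w''(0)=w''(l)=0$, $v\in H^2\cap H_0^1$ and $q=v(l_0)$. This is the operator associated with the coercive form of the potential energy on $H^2\cap H_0^1$. The map $w\mapsto(w,w(l_0))$ embeds the latter space densely and compactly in $L^2\times\mathbb C$. Hence $A$ is skew-adjoint and has a compact inverse. Finally,
$$B^*\xi=\left(q,\int_0^l\psi_1''v\,dx,\dots,\int_0^l\psi_k''v\,dx\right),\qquad C\xi=\big(w(l_0),w''(l_1),\dots,w''(l_p)\big).$$

\begin{lemma}\label{le_beam}
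For the beam with arbitrary $l_0,\dots,l_p\in(0,l)$ and arbitrary gains, we have $g>0$, the operator $C$ extends from $D(A)$ to a bounded operator on $X_+$, and $H<\infty$.
\end{lemma}

\begin{proof}
An eigenvector has the form $(w,i\omega w,i\omega w(l_0))$, where
$$w''''=\mu^4w,\qquad Jw'''=Mw(l_0),\qquad \mu=\left(\frac{\rho\omega^2}{EI}\right)^{1/4},\qquad M=\frac m\rho\mu^4-\frac\varkappa{EI}.$$
The functions $f=(w-\mu^{-2}w'')/2$ and $h=(w+\mu^{-2}w'')/2$ are continuous and vanish at $0$ and $l$. Away from $l_0$, they satisfy $f''=-\mu^2f$ and $h''=\mu^2h$. In particular,
$$Jh'=-\mu\chi h(l_0),\qquad\chi=\coth\mu l_0+\coth\mu(l-l_0).$$
From $Jw'=0$ we obtain $Jf'=-Jh'$ and $Jw'''=2\mu^2Jh'$. For large $\mu$, it follows that
$$h(l_0)=-\frac{M}{M+2\mu^3\chi}f(l_0),\qquad Jf'=-\mu b(\mu)f(l_0),\qquad b(\mu)=\frac{\chi M}{M+2\mu^3\chi}.$$
Here $b(\mu)\to2$ and $b'(\mu)\to0$ as $\mu\to\infty$. The eigenfunction is determined by $f'(0)$, so we may take $f=\sin\mu x$ on $(0,l_0)$.

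Write $(f,f'/\mu)$ as a positive multiple of $(\sin\vartheta,\cos\vartheta)$. Away from $l_0$ we have $\vartheta'=\mu$. At $l_0$, this vector undergoes the shear $(c_1,c_2)\mapsto(c_1,c_2-bc_1)$. The shear acts on the angle by a smooth map $\Psi(b,\vartheta)$ with $\partial_\vartheta\Psi>0$ and $\Psi(b,\vartheta+\pi)=\Psi(b,\vartheta)+\pi$. The condition $f(l)=0$ becomes
$$\Theta(\mu):=\Psi(b(\mu),\mu l_0)+\mu(l-l_0)\in\pi\mathbb Z.$$
For large $\mu$, the derivative $\Theta'$ is positive and bounded. Thus the distinct values of $\mu$ are uniformly separated. If $\Lambda=\{\omega_n\}_{n\in\mathbb Z}$ is listed in increasing order, we conclude that
\begin{equation}\label{Quad}
|\omega_n-\omega_{n'}|\ge c\,|n-n'|^2,\qquad c>0.
\end{equation}

For large $\mu$, the functions $f$ and $h$ are uniformly bounded, $\|h\|_{L^2}=O(\mu^{-1/2})$, and $\|f\|_{L^2}^2\ge l_0/4$. Since $w''=\mu^2(h-f)$, the ratio $\max|w''|/\|w''\|_{L^2}$ is bounded. Therefore $\sup_\omega\|C\Pi_\omega\|<\infty$. By~\eqref{Quad}, $\sum_\omega|\omega|^{-1}<\infty$, and the Cauchy--Schwarz inequality gives $C\in L(X_+,Y)$. Finally, \eqref{Near} yields
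$$\|F_jR^\circ(s)F_k^*\|\le2\sum_{\omega\ne\omega(\tau)}\frac{\|F_j\Pi_\omega\|\,\|F_k\Pi_\omega\|}{|\omega-\omega(\tau)|},$$
which is bounded uniformly in $s$ by~\eqref{Quad}.
\end{proof}

\section{Boundedness of the Trajectories}\label{sec_Bound}

No controllability or observability assumption is needed in this section.

\begin{theorem}\label{th_bound}
Let $B\in L(U,X)$, $C\in L(X_+,Y)$ and $H<\infty$. Then
$$\|S(t)\|\le40+22H\qquad\text{for all }t\ge0.$$
\end{theorem}

\begin{proof}
Substitute $R=R^\circ+\Pi R$ into the definition of $W$ and use~\eqref{Id}:
$$W=(R_1F_1^*)(F_1R^\circ F_2^*)(F_2R_2)+(R_1P_1\Pi)(R-R_2).$$
Lemmas~\ref{le_1} and~\ref{le_key} give
$$[W\xi]_\sigma\le\left(\tfrac12H+2(5+3H)\right)\|\xi\|.$$
The adjoint $W^*=R_2^*P_2R^*P_1R_1^*$ has the same form as $W$, with $(A,s)$ replaced by $(-A,\bar s)$ and the indices interchanged. It therefore obeys the same bound. By~\eqref{Shat}, for unit vectors $\xi,\zeta$ and all $\sigma>0$,
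\begin{equation}\label{Mean}
[\widehat S\xi]_\sigma\le12+\tfrac{13}2H,\qquad[\widehat S^*\zeta]_\sigma\le12+\tfrac{13}2H.
\end{equation}

The semigroup law for $\mathcal T$ implies $S(t)=T_1(t-r)S(r)+S(t-r)T_2(r)$ for $0\le r\le t$. Averaging over $r$, we obtain
$$|\langle S(t)\xi,\zeta\rangle|\le\frac1t\int_0^t\|S(r)\xi\|\,dr+\frac1t\int_0^t\|S(r)^*\zeta\|\,dr.$$
Take $\sigma=1/(2t)$. By \eqref{Planch}, \eqref{Mean} and the Cauchy--Schwarz inequality, each term on the right is at most $\sqrt e\,(12+\frac{13}2H)\le20+11H$.
\end{proof}

The resulting dependence on the gap is optimal for every $A$.

\begin{theorem}\label{th_sharp}
Fix $A$, $U$, $Y$ and $\beta>0$, and take unit gains. Then
$$\frac{\beta^2}{4g}-2\ \le\ \sup_{\|B\|,\|C\|\le\beta}\ \sup_{t\ge0}\|S(t)\|\ \le\ \frac{44\beta^2}g+40.$$
For $g=0$, this means that the supremum is infinite. Rank-one operators suffice for the lower bound.
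\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th_bound} and~\eqref{Hg}. For the lower bound, we may assume $g<\beta^2$. Take the operators and the point $s$ from Lemma~\ref{le_two}. Formula~\eqref{Inp} and its adjoint version give
$$\sigma\|R_1F_1^*v_1\|^2=\sigma\|(F_2R_2)^*v_2\|^2=\tfrac14.$$
Hence $\sigma\|W(s)\|=\gamma/4$, and \eqref{Shat} implies
$$\sup_{t\ge0}\|S(t)\|\ge\sigma\|\widehat S(s)\|\ge\frac{\beta^2}{8\delta}-2.$$
It remains to take $2\delta$ arbitrarily close to $g$.
\end{proof}

Since $\mathcal T(0)=I$ and $\|S(t)\|\le\|\mathcal T(t)\|\le1+\|S(t)\|$, the worst overshoot $\sup\|\mathcal T(t)\|$ lies between two absolute multiples of $1+\beta^2/g$.

\begin{remark}\label{rem_Lyap}
Even for $g>0$, system~\eqref{Loop} need not have a quadratic Lyapunov functional equivalent to the energy. Let $X=U=Y=\bigoplus_{N\ge1}\mathbb C^N$ and $A=iN$ on the $N$-th summand, so that $g=1$. On this summand, let $P_1$ and $P_2$ be positive matrices with eigenvalues $\varepsilon^{2j}$ and $\varepsilon^{2j+1}$, $j=\overline{1,N}$, where $0<\varepsilon\le e^{-\pi}$. Let $V=(V_{jk})$ be the unitary matrix relating their eigenbases, and take $F_j=P_j^{1/2}$.

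Suppose that such a functional exists. Then $M_N=\left(\begin{smallmatrix}P_1&-P_1\\0&P_2\end{smallmatrix}\right)$ is accretive for the corresponding inner product. By von Neumann's inequality for the half-plane, the powers $M_N^{i\pi/\log\varepsilon}$ are bounded uniformly in $N$. The upper right block of this power has the entries
$$-\frac{2V_{jk}}{1-\varepsilon^{2(k-j)+1}}.$$
As $\varepsilon\to0$, it tends to $-2$ times the upper triangular part of $V$. The triangular projection on $N\times N$ matrices has norm of order $\log N$~\cite{KP}, and by convexity this norm is attained at a unitary matrix. A suitable choice of $V$ and $\varepsilon$ for each $N$ thus gives a contradiction.
\end{remark}

\section{Unbounded Trajectories}\label{sec_Unb}

Solutions of~\eqref{Loop} satisfy
$$\frac d{dt}\|\xi\|^2=-2\|F_1\xi\|^2+2\re\langle F_1\eta,F_1\xi\rangle\le\frac12\|F_1\eta\|^2.$$
Hence $\|\xi(t)\|=o(\sqrt t)$ whenever $\eta(t)\to0$. Without a gap, this estimate cannot be improved. Let $\mathcal K$ be the Banach space of pairs of compact operators $B:U\to X$, $C:X\to Y$.

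\begin{theorem}\label{th_gen}
Let $g=0$, and let $\varphi:[0,\infty)\to[1,\infty)$ be continuous with $\varphi(t)=o(\sqrt t)$ as $t\to\infty$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ with the following property. For every $(B,C)\in\mathcal G$ and all gains $\Gamma_1,\Gamma_2$, the solution of \eqref{Plant}, \eqref{Comp} with $\hat\xi(0)=0$ satisfies
$$\limsup_{t\to\infty}\frac{\|\xi(t)\|}{\varphi(t)}=\infty$$
for a dense $G_\delta$ set of initial states $\xi(0)\in X$. If no eigenvalue of $A$ has multiplicity greater than $\min\{\dim U,\dim Y\}$, then $\mathcal G$ can be chosen so that $T_1$ and $T_2$ are strongly stable for all these pairs and gains.
\end{theorem}

\begin{proof}
Put $\Phi(\sigma)=\sigma\int_0^\infty e^{-\sigma t}\varphi(t)dt$. Then $\Phi\ge1$, and $\Phi(\sigma)=o(\sigma^{-1/2})$ as $\sigma\to0$. Fix unit vectors $v_1\in U$ and $v_2\in Y$. Let $\mathcal O_n\subset\mathcal K$ be the set of pairs for which, with unit gains, there exist $s$ and $\gamma>n\Phi(\sigma)$ such that
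\begin{equation}\label{On}
\|G_{jj}(s)-v_jv_j^*\|<\frac1n\quad(j=1,2),\qquad\|G_{12}(s)-i\gamma v_1v_2^*\|<\frac1n.
\end{equation}
This set is open.

To prove that it is dense, it suffices to approximate pairs $F_1^0,F_2^0$ that vanish on all but finitely many eigenspaces. The set $\Lambda$ has no finite accumulation point and $g=0$. So there is a sequence of pairs $\omega\pm\delta\in\Lambda$ with $\delta\to0$ and $|\omega|\to\infty$. Fix $\beta>0$, and add to $F_j^0$ the operators of Lemma~\ref{le_two}. For large $|\omega|$, the two summands act on different eigenspaces, so their contributions to $G_{jk}(s)$ add. The contribution of $F_1^0,F_2^0$ tends to zero. Moreover, $\sigma\to0$, so eventually $\gamma\ge\beta/\sqrt{2\sigma}>n\Phi(\sigma)$. Thus the perturbed pair belongs to $\mathcal O_n$. As $\beta$ is arbitrary, $\mathcal O_n$ is dense.

Let $(B,C)\in\mathcal G:=\bigcap_n\mathcal O_n$, and choose $s_n,\gamma_n$ according to~\eqref{On}. For arbitrary gains, put $d_j=\Gamma_j^{1/2}v_j\ne0$. The corresponding transfer functions satisfy
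$$G_{jj}(s_n)=d_jd_j^*+o(1),\qquad G_{12}(s_n)=i\gamma_nd_1d_2^*+o(1).$$
By \eqref{Inp} and its adjoint version,
$$\sqrt{\sigma_n}\,\|R_1F_1^*d_1\|\to\frac{\|d_1\|^2}{1+\|d_1\|^2},\qquad\sqrt{\sigma_n}\,\|(F_2R_2)^*d_2\|\to\frac{\|d_2\|^2}{1+\|d_2\|^2},$$
and $\sigma_n\|R_1F_1^*\|\,\|F_2R_2\|\le\frac14$. Hence, for some $c>0$ and all large $n$,
\begin{equation}\label{Wbig}
\sigma_n\|W(s_n)\|\ge c\gamma_n>cn\Phi(\sigma_n).
\end{equation}

If $\hat\xi(0)=0$, then $\xi(t)=(T_1(t)+S(t))\xi(0)$, and the Laplace transform of $T_1+S$ is $R-W$. An estimate $\|T_1(t)+S(t)\|\le c'\varphi(t)$ would give $\sigma\|W(s)\|\le(1+c')\Phi(\sigma)$, contrary to~\eqref{Wbig}. The first assertion now follows from the Banach--Steinhaus theorem.

Under the assumption on the multiplicities, injectivity of $B^*$ and $C$ on a given eigenspace is an open and dense condition in $\mathcal K$. We intersect $\mathcal G$ with these countably many sets and apply Lemma~\ref{le_1}.
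\end{proof}

\begin{remark}
The growth also occurs for real systems $\ddot w+A_0w=bu$, $y=\langle\dot w,c\rangle$, where $A_0>0$ has a compact inverse and $g=0$. In the density argument, add $\beta(w_++w_-)$ to $b$ and $\beta(w_+-w_-)$ to $c$, where $w_\pm$ are real normalized modes with frequencies $\omega\pm\delta$. The additional frequencies $-\omega\mp\delta$ contribute $O(1/|\omega|)$ to $G_{jk}(s)$, and the rest of the proof is unchanged.
\end{remark}

The same arguments determine how much smoothness of the actuators and sensors compensates for shrinking gaps.

\begin{corollary}
Let $\alpha\ge0$. The semigroup $\mathcal T$ is bounded for all $B\in L(U,D(|A|^\alpha))$ and $C^*\in L(Y,D(|A|^\alpha))$ if and only if
$$g_\alpha:=\inf_{\omega\in\Lambda}(1+|\omega|)^{2\alpha}\operatorname{dist}(\omega,\Lambda\setminus\{\omega\})>0.$$
\end{corollary}

\begin{proof}
If $g_\alpha>0$, then \eqref{Near} gives $H\le2g_\alpha^{-1}\max_j\|(I+|A|)^\alpha F_j^*\|^2$, and Theorem~\ref{th_bound} applies. If $g_\alpha=0$, there are pairs $\omega\pm\delta\in\Lambda$ with $|\omega|\to\infty$ and $\delta|\omega|^{2\alpha}\to0$. Repeat the proof of Theorem~\ref{th_gen} with $\varphi=\Phi=1$, in the space of pairs such that $B$ and $C^*$ are compact with values in $D(|A|^\alpha)$. Apply Lemma~\ref{le_two} with $\beta|\omega|^{-\alpha}$ in place of $\beta$. The perturbation has norm $O(\beta)$ in this space, and $\gamma\ge\beta^2/(2\delta|\omega|^{2\alpha})\to\infty$.
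\end{proof}

We now turn to an explicit example. Consider a square membrane with fixed edges:
$$\ddot w=\Delta w+\mathbf 1_{\Omega_1}u\quad\text{in }(0,1)^2,\qquad y=\dot w|_{\Omega_2},$$
where $\Omega_1=(0,a_1)\times(0,1)$ and $\Omega_2=(1-a_2,1)\times(0,1)$. We take unit gains, $X=H_0^1\times L^2$ with the energy norm, and $F_j(w,v)=v|_{\Omega_j}$. Both $T_1$ and $T_2$ are strongly stable, and their classical solutions decay at the rate $O(t^{-2/3})$~\cite{S}.

\begin{theorem}\label{th_mem}
Let $a_1,a_2>0$, $a_1+a_2<1$ and $L_j=1-a_j$.
\begin{enumerate}
\item[(a)] If $a_1=a_2$, then $\|S(t)\|\ge ct^{1/3}$ for some $c>0$ and all large $t$.
\item[(b)] If $1\notin L_1\mathbb Z+L_2\mathbb Z$, then $\sup_{t\ge0}\|S(t)\|=\infty$.
\end{enumerate}
In both cases, there are solutions with $\hat\xi(0)=0$ for which the energy of the membrane is unbounded.
\end{theorem}

\begin{proof}
Fix $\nu_j\in(\pi/L_j)\mathbb N$, and let $K\in\pi\mathbb N$ tend to infinity. For complex $\nu$ near $\nu_j$, define the analytic functions
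$$\lambda=iK(1+\nu^2/K^2)^{1/2},\qquad\varrho=(\lambda-\nu^2)^{1/2}=e^{i\pi/4}K^{1/2}\big(1+O(K^{-1})\big).$$
By Rouch\'e's theorem, the equation
\begin{equation}\label{Match}
\sin\nu L_j=-\frac\nu\varrho\cos(\nu L_j)\tanh(\varrho a_j)
\end{equation}
has a root $\nu=\nu_j+O(K^{-1/2})$. The corresponding value of $\lambda$ is
\begin{equation}\label{Lam}
\lambda_j=iK+\frac{i\nu_j^2}{2K}+O(K^{-3/2}).
\end{equation}
For this root, put
$$f_j(x)=\begin{cases}\sin(\nu L_j)\,\dfrac{\sinh\varrho x}{\sinh\varrho a_j},&0\le x\le a_j,\\[2mm] \sin\nu(1-x),&a_j\le x\le1.\end{cases}$$
By~\eqref{Match}, $f_j\in C^1[0,1]$. It vanishes at both ends and solves $f_j''=(K^2+\lambda_j^2+\lambda_j\mathbf 1_{(0,a_j)})f_j$. Therefore the vectors
$$\eta_0=(\lambda_2^{-1},1)\,f_2(1-x_1)\sin Kx_2,\qquad\zeta=(-\bar\lambda_1^{-1},1)\,\overline{f_1(x_1)}\sin Kx_2$$
satisfy $A_2\eta_0=\lambda_2\eta_0$ and $A_1^*\zeta=\bar\lambda_1\zeta$. Their squared norms tend to $L_2/2$ and $L_1/2$, so both norms are eventually less than one.

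For $0\le x\le a_1$, we have $f_2(1-x)=\sin\nu x$ with $\nu=\nu_2+O(K^{-1/2})$. Integration by parts, with $\varrho$ taken from $f_1$, gives
$$\int_0^{a_1}\frac{\sinh\varrho x}{\sinh\varrho a_1}f_2(1-x)\,dx=\frac{\sin\nu_2a_1}\varrho+O(K^{-1}).$$
Also $|f_1(a_1)|=(\nu_1+o(1))K^{-1/2}$ by~\eqref{Match}. Hence $2K|\langle P_1\eta_0,\zeta\rangle|\to\nu_1|\sin\nu_2a_1|$. Evaluating $\langle S(t)\eta_0,\zeta\rangle$, we find
\begin{equation}\label{Low}
\|S(t)\|\ge\frac{\nu_1|\sin\nu_2a_1|+o(1)}{2K}\left|\int_0^te^{\lambda_1(t-r)+\lambda_2r}dr\right|,
\end{equation}
where $o(1)$ does not depend on $t$.

(a) Take $\nu_1=\nu_2=\pi/L_1$ and the same root of~\eqref{Match} for both indices, so that $\lambda_1=\lambda_2$. Since $a_1<L_1$, we have $\sin\nu_2a_1\ne0$. By \eqref{Lam} and~\eqref{Low},
$$\|S(t)\|\ge c_1K^{-1}t\exp(-c_2tK^{-3/2})$$
for all large $K$, with constants $c_1,c_2>0$. Choose $K\in\pi\mathbb N$ nearest to $t^{2/3}$.

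(b) Suppose that $\|S(t)\|\le c$ for all $t$. Put $t=2KT$ in~\eqref{Low} and let $K\to\infty$ with $T$ fixed. By~\eqref{Lam},
$$\nu_1|\sin\nu_2a_1|\left|\int_0^Te^{i(\nu_2^2-\nu_1^2)r}dr\right|\le c.$$
Since $T$ is arbitrary,
\begin{equation}\label{Dio}
2\nu_1|\sin\nu_2a_1|\le c\,|\nu_1^2-\nu_2^2|\qquad\text{for all }\nu_j\in(\pi/L_j)\mathbb N.
\end{equation}
The integers in $L_1\mathbb Z+L_2\mathbb Z$ form a group $d\mathbb Z$ with $d=0$ or $d\ge2$. Put $\vartheta=\pi/2$ in the first case and $\vartheta=\pi/d$ in the second. Every integer relation $n_1L_1+n_2L_2+n_3=0$ then has $n_3\vartheta\in\pi\mathbb Z$. By Kronecker's theorem, there is a sequence of real $\nu\to+\infty$ along which
$$(\nu L_1,\nu L_2,\nu)\to(0,0,\vartheta)\pmod\pi.$$
Let $\nu_j$ be the multiple of $\pi/L_j$ nearest to $\nu$. Then $\nu_1-\nu_2\to0$, while $\nu_2a_1=\nu-\nu L_1+o(1)\to\vartheta$ modulo $\pi$. This contradicts~\eqref{Dio}.

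The last assertion follows from the Banach--Steinhaus theorem applied to $T_1+S$.
\end{proof}

\section{Asymptotic Stability}\label{sec_Stab}

We measure the decay of classical solutions by
$$N_j(t)=\|T_j(t)(I-A_j)^{-1}\|,\qquad N(t)=\|\mathcal T(t)(I-\mathcal A)^{-1}\|.$$

\begin{theorem}\label{th_stab}
Let $B\in L(U,X)$, $C\in L(X_+,Y)$ and $H<\infty$. Then system~\eqref{Loop} is strongly asymptotically stable if and only if $B^*$ and $C$ are injective on every eigenspace of $A$. Moreover, there is a constant $c$ such that
$$\max\{N_1(t),N_2(t)\}\le N(t)\le c\max\{N_1(t/2),N_2(t/2)\},\qquad t\ge0.$$
\end{theorem}

In particular, if both parts decay polynomially, the loop decays at the slower of their two rates.

\begin{proof}
If $\mathcal T$ is strongly stable, so are its diagonal entries, and Lemma~\ref{le_1} gives the injectivity. Conversely, let $T_1$ and $T_2$ be strongly stable. By Theorem~\ref{th_bound}, $c_0=\sup_t\|\mathcal T(t)\|<\infty$. Every solution satisfies
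$$\|(\xi,\eta)(t_0+t)\|\le\|T_1(t)\xi(t_0)\|+c_0\|\eta(t_0)\|.$$
Letting first $t\to\infty$ and then $t_0\to\infty$, we see that it tends to zero.

The lower bound for $N$ follows from the triangular form of $\mathcal T(t)(I-\mathcal A)^{-1}$. For the upper bound, write $\mathcal T(2t)(I-\mathcal A)^{-1}=\mathcal T(t)(I-\mathcal A)^{-1}\mathcal T(t)$. The diagonal entries of this product have norms at most $N_j(t)$. With $R_j=R_j(1)$, its off-diagonal entry is
$$T_1(t)R_1S(t)+T_1(t)R_1P_1R_2T_2(t)+S(t)R_2T_2(t),$$
whose norm is at most $(c_0+\|P_1\|)N_1(t)+c_0N_2(t)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th_main}
Let $A$ be skew-adjoint with compact resolvent. The following are equivalent:
\begin{enumerate}
\item[(i)] $g>0$;
\item[(ii)] for all spaces $U,Y$, all bounded $B,C$ and all gains, every solution of \eqref{Plant}, \eqref{Comp} is bounded;
\item[(iii)] for all spaces $U,Y$, all bounded $B,C$ and all gains, strong stability of the semigroups generated by $A-B\Gamma_1B^*$ and $A-C^*\Gamma_2C$ implies strong asymptotic stability of \eqref{Plant}, \eqref{Comp}.
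\end{enumerate}
If the eigenvalues of $A$ are simple, the equivalence remains true when (ii) and (iii) are restricted to $U=Y=\mathbb C$.
\end{theorem}

\begin{proof}
If $g>0$, then $H<\infty$ by~\eqref{Hg}. Theorem~\ref{th_bound} gives (ii), and Theorem~\ref{th_stab} with Lemma~\ref{le_1} gives (iii). If $g=0$, Theorem~\ref{th_gen} provides a counterexample to both statements. We apply it with $U=Y=\ell^2$, or with $U=Y=\mathbb C$ when the eigenvalues are simple.
\end{proof}

For example, the frequencies of a hinged rectangular Kirchhoff plate are proportional to $\pm(n_1^2+\vartheta n_2^2)$, where $n_1,n_2\in\mathbb N$ and $\vartheta$ is the squared ratio of the sides. For rational $\vartheta$, they lie in an arithmetic progression. For irrational $\vartheta$, the index pairs $(a+1,b-1)$ and $(a-1,b+1)$ give nonzero differences $4(a-\vartheta b)$, which can be arbitrarily small. Thus (iii) holds for this plate exactly when $\vartheta$ is rational.

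For the beam, we obtain the following answer to the question in~\cite{KZ}.

\begin{theorem}\label{th_beam}
Consider the beam \eqref{Beam}, \eqref{Out} with constant coefficients, $k,p\ge0$, and the compensator~\eqref{Comp} with arbitrary gains. All closed-loop solutions are bounded. The loop is strongly asymptotically stable if and only if both of the following conditions hold:
\begin{enumerate}
\item[(a)] for every $n\in\mathbb N$ with $nl_0/l\in\mathbb Z$, there is $j\in\{1,\dots,k\}$ such that
$$\int_0^l\psi_j''(x)\sin\frac{n\pi x}l\,dx\ne0;$$
\item[(b)] at least one of the numbers $l_0/l,\dots,l_p/l$ is irrational.
\end{enumerate}
In particular, it is strongly asymptotically stable whenever $l_0/l$ is irrational.
\end{theorem}

\begin{proof}
By Lemma~\ref{le_beam}, Theorems~\ref{th_bound} and~\ref{th_stab} apply. An eigenvector in $\ker B^*$ or in $\ker C$ has $w(l_0)=0$. Then $Jw'''=0$, so $w$ is an eigenfunction of the beam without the mass. Hence it is a multiple of $\sin(n\pi x/l)$ with $nl_0/l\in\mathbb Z$. Conversely, each such function defines eigenvectors of $A$. Condition (a) says that none of them lies in $\ker B^*$. Such an eigenvector lies in $\ker C$ exactly when $nl_j/l\in\mathbb Z$ for all $j=\overline{0,p}$. An integer $n\ge1$ with this property exists if and only if (b) fails.
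\end{proof}

\begin{remark}
For bounded $B$ and $C$, the instability at $g=0$ disappears if the observer is allowed a deliberate input mismatch. Take unit gains, keep~\eqref{Comp}, and apply $\theta u$ instead of $u$ to the plant, where $0<\theta<1$. Then $\dot\eta=A_2\eta-(1-\theta)Bu$, and
$$\frac d{dt}\left(\frac{\|\xi\|^2}\theta+\frac{\|\eta\|^2}{1-\theta}\right)=-2\|u\|^2-\frac{2\|C\eta\|^2}{1-\theta}.$$
An eigenvector with an imaginary eigenvalue must have $u=0$ and $C\eta=0$. If $B^*$ and $C$ are injective on the eigenspaces of $A$, this gives $\eta=0$ and then $\xi=0$. Strong stability follows as in Lemma~\ref{le_1}. The functional degenerates as $\theta\to1$.
\end{remark}

\section{Conclusion}

For undamped systems with compact resolvent, the frequency gap decides whether collocated damping and the dissipative observer can be designed separately for all bounded actuators and sensors. With a gap, the loop inherits stability and the slower decay rate of its two parts. Without a gap, it generically has unbounded solutions. The uniform beam with an attached mass belongs to the first class for every position of the mass, and the square membrane belongs to the second.

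These results concern the compensator~\eqref{Comp}. When $g=0$, we do not know whether every plant satisfying the injectivity conditions can be stabilized by a Luenberger compensator with some other bounded feedback and output injection operators. The exact growth rate in Theorem~\ref{th_mem} is also left open.

\begin{thebibliography}{99}
\bibitem{AL} N.~Anantharaman, M.~L\'eautaud, Sharp polynomial decay rates for the damped wave equation on the torus (with an appendix by S.~Nonnenmacher), \emph{Anal. PDE} 7 (2014), 159--214.
\bibitem{AB} W.~Arendt, C.~J.~K.~Batty, Tauberian theorems and stability of one-parameter semigroups, \emph{Trans. Amer. Math. Soc.} 306 (1988), 837--852.
\bibitem{B} C.~D.~Benchimol, A note on weak stabilizability of contraction semigroups, \emph{SIAM J. Control Optim.} 16 (1978), 373--379.
\bibitem{vC} J.~A.~van Casteren, Operators similar to unitary or selfadjoint ones, \emph{Pacific J. Math.} 104 (1983), 241--255.
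\bibitem{CW} R.~Curtain, G.~Weiss, Strong stabilization of (almost) impedance passive systems by static output feedback, arXiv:2112.08105.
\bibitem{CZ} R.~Curtain, H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.
\bibitem{D} J.~C.~Doyle, Guaranteed margins for LQG regulators, \emph{IEEE Trans. Automat. Control} 23 (1978), 756--757.
\bibitem{FP} M.~Fkirine, L.~Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189.
\bibitem{G} A.~M.~Gomilko, Conditions on the generator of a uniformly bounded $C_0$-semigroup, \emph{Funct. Anal. Appl.} 33 (1999), 294--296.
\bibitem{HY} M.~S.~Hemati, H.~Yao, Performance limitations of observer-based feedback for transient energy growth suppression, arXiv:1711.05318.
\bibitem{KZ} J.~Kalosha, A.~Zuyev, Asymptotic stabilization of a flexible beam with an attached mass, \emph{Ukrainian Math. J.} 73, 1537--1550; arXiv:2105.08439.
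\bibitem{KZB} J.~Kalosha, A.~Zuyev, P.~Benner, On the eigenvalue distribution for a beam with attached masses, in: \emph{Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021, 43--56.
\bibitem{KP} S.~Kwapie\'n, A.~Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.
\bibitem{MY} A.~McIntosh, A.~Yagi, Operators of type $\omega$ without a bounded $H_\infty$ functional calculus, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 24 (1990), 159--172.
\bibitem{O} J.~Oostveen, \emph{Strongly Stabilizable Distributed Parameter Systems}, SIAM, 2000.
\bibitem{P} L.~Paunonen, Polynomial stability of semigroups generated by operator matrices, \emph{J. Evol. Equ.} 14 (2014), 885--911; arXiv:1311.6960.
\bibitem{SF} D.-H.~Shi, D.-X.~Feng, Characteristic conditions of the generation of $C_0$ semigroups in a Hilbert space, \emph{J. Math. Anal. Appl.} 247 (2000), 356--376.
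\bibitem{S} R.~Stahn, Optimal decay rate for the wave equation on a square with constant damping on a strip, \emph{Z. Angew. Math. Phys.} 68 (2017); arXiv:1607.03633.
\bibitem{ZK23} A.~Zuyev, J.~Kalosha, A dynamic observer for a class of infinite-dimensional vibrating flexible structures, \emph{Proc. European Control Conference}, 2023; arXiv:2211.01918.
\bibitem{ZK24} A.~Zuyev, J.~Kalosha, Polynomial convergence of an observer for an infinite-dimensional oscillating system, arXiv:2410.00989.
\end{thebibliography}

\end{document}
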